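\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{\LARGE \bf The Trade-off Between Sensors and Stability in Recovering\\ Infrastructure Contamination in Subcritical Multi-Layer SIS Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many noisy sickness curves are needed to recover the contamination of an infrastructure network. We consider the layered networked susceptible-infected-water-susceptible (SIWS) model with $m$ infrastructure compartments, $N$ nodes in total and $q$ sensors. The population is initially healthy, the reproduction number is below one, and the rates and the inverse of the linearization are polynomially bounded in $N$. Noise of size $\eps$ must cause an error of at most a polynomial factor times $\eps^\alpha$, for a fixed $\alpha\in(0,1]$. Let $d=\lfloor1/\alpha\rfloor$. First, we prove that every such network needs $qN\ge m^{1+2^{1-d}}$, and at least $m$ population groups, both up to a factor $O(\log^2N)$. Second, we attain these bounds. For every stable, polynomially conditioned infrastructure we design a population layer whose saturation multiplexes the contamination levels onto the sensors. Thus, when $N$ is proportional to $m$, the errors $\eps,\eps^{1/2},\eps^{1/3},\dots$ need about $m,m^{1/2},m^{1/4},\dots$ sensors for the best population layer. Third, for one sensor and nearly linear network size, we show that the best exponent is $(1+o(1))/\log_2\log_2m$.
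\end{abstract}

\section{Introduction}

Contamination of a water system is often noticed only when people fall ill. Sickness is recorded routinely, whereas sampling every tank and pipe is expensive. It is therefore useful to know how much a few sickness curves reveal about the infrastructure behind them.

A water compartment was added to the SIR model in \cite{tien}, and to the networked SIS model in \cite{liu}. Par\'e \emph{et al.} \cite{pare} replaced the single compartment by a network, and asked when its initial contamination can be recovered from the sickness levels of an initially healthy population. Using \cite{hk}, they gave a rank test for local weak observability. Their explicit sufficient condition \cite[Proposition~6]{pare} needs at least as many measurements as there are groups, and at least as many groups as there are compartments. They left partial measurements for future work. Related qualitative results concern the identifiability of waterborne transmission \cite{ert} and sensor placement in water networks \cite{gemert}.

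Qualitative tests do not tell us how many sensors to deploy. A single generic output already makes a generic smooth system observable \cite{aeyels}, but inverting that output may amplify noise enormously. For linear networks this is well documented, often in the dual language of control energy. Gramians are exponentially ill-conditioned under assumptions on normality, the spectrum, or centrality \cite{pzb,olshevsky,bof,bt}; see \cite{survey} for a survey. These results do not decide the question for the SIWS model, since a pattern of contamination that is invisible to the linearization may be visible through the nonlinear terms. The present paper determines how many sensors those terms can save below the epidemic threshold, and what the saving costs in stability. We are not aware of an earlier trade-off of this kind for a nonlinear network model.

Our proofs draw on several known ideas. Dmitriev and Dynkin \cite{dd} showed that a Markov generator needs many states to sustain a weakly damped oscillation; see \cite{koi} for recent refinements. We need a counting form of this fact, which we derive from Obrechkoff's inequality \cite{obr,ef} and the theory of matrix phases \cite{phases}. We handle non-normality by the regularization theorem of \cite{bkms}, and nonlinearity by Volterra series \cite{bcd}. Instability is obtained from a dimension count, in the spirit of \cite{mandache}, with the Borsuk--Ulam theorem used as in \cite{dhm}. Our construction adapts frequency-division multiplexing with balanced mixers.

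{\em Paper Contributions:} Suppose that the population is initially healthy, that the reproduction number is below one, and that the constants in Definition~\ref{def} are polynomial in $N$. Fix a H\"older exponent $\alpha$ and let $d=\lfloor1/\alpha\rfloor$.
\begin{enumerate}[label=(\roman*)]
\item For every network and every measurement matrix, recovery with exponent $\alpha$ requires $qN\ge m^{1+2^{1-d}}$ and at least $m$ groups, up to a factor $O(\log^2N)$; see Theorem~\ref{thm:lower}.
\item For every stable, polynomially conditioned infrastructure, a suitably designed population layer attains these bounds, up to the same factor; see Theorem~\ref{thm:upper} and Corollary~\ref{cor:stair}.
\item For one sensor and $N\le m\ln^3m$, the best exponent over all population layers is $(1+o(1))/\log_2\log_2m$; see Corollary~\ref{cor:one}.
\end{enumerate}
The case $d=1$ is essentially a statement about linear systems. The main content lies in the cases $d\ge2$, where each further order of the nonlinearity takes a square root of the number of sensors.

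{\em Paper Organization:} Section~\ref{sec:model} recalls the model and poses the problems. Section~\ref{sec:lower} gives the necessary conditions, and Section~\ref{sec:upper} the matching design. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:concl} concludes. The two theorems are proved in the Appendix.

{\em Notation:} We write $[n]=\{1,\dots,n\}$, $\ii=\sqrt{-1}$, and $\0,\1$ for the all-zero and all-one vectors. The Euclidean norm and its operator norm are $\|\cdot\|$, and the $\ell^1$ norm is $\|\cdot\|_1$. For a function of time, $\|f\|_\infty=\sup_t\|f(t)\|$. We set $\He M=(M+M^*)/2$. A real matrix is Metzler if its off-diagonal entries are nonnegative. The letter $c$ denotes positive absolute constants, which may change between occurrences.

\section{The Model}\label{sec:model}

\subsection{The layered networked SIWS model}

There are $n$ groups and $m$ compartments, and $N=n+m$. Let $x_i$ be the infected fraction of group $i$, let $w_k$ be the pathogen level in compartment $k$, and put $X=\diag(x)$. The model of \cite{pare}, with $q$ sensors, is
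\begin{equation}\label{eq:model}
\dot x=-Dx+(I-X)(Bx+B_ww),\qquad \dot w=Aw+C_wx,\qquad y=Cx,
\end{equation}
where $A=A_w-D_w$ and $C\in\R^{q\times n}$. The matrices $D$, $B$, $B_w$ and $C_w$ hold the healing, contact, exposure and shedding rates. Together we call them the \emph{population layer}. The flow matrix $A_w$ and the decay matrix $D_w$ form the \emph{infrastructure}. Put $z=(x,w)$ and
\[
B_f=\begin{bmatrix}B&B_w\\C_w&A_w-\diag(A_w)\end{bmatrix},\qquad
D_f=\begin{bmatrix}D&0\\0&D_w-\diag(A_w)\end{bmatrix},\qquad J=B_f-D_f .
\]
Then $\dot z=Jz+F(z,z)$, where $F(z,z')=-\diag(x,\0)B_fz'$ is bilinear with norm at most $\|B_f\|$.

As in \cite{pare}, we take $x(0)=\0$. We write $y_a$ for the output generated by the initial contamination $w(0)=a$.

\subsection{Positivity and Stability Assumptions}

\begin{assum}\label{as:pos}
The matrices $B,B_w,C_w$ are nonnegative. The matrix $A_w$ is Metzler with zero column sums. The matrices $D,D_w$ are nonnegative and diagonal, and $D_f$ is invertible.
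\end{assum}

\begin{assum}\label{as:sub}
The reproduction number, which is the spectral radius of $D_f^{-1}B_f$, is less than one.
\end{assum}

Under Assumption~\ref{as:pos}, the set $[0,1]^n\times[0,\infty)^m$ is positively invariant \cite[Lemma~1]{pare}, and Assumption~\ref{as:sub} holds if and only if the Metzler matrix $J$ is Hurwitz \cite{bp}. This is the setting of a contamination incident that causes an outbreak but does not become endemic.

\subsection{Problem Statements}\label{sec:problems}

\begin{defn}\label{def}
Let $\alpha\in(0,1]$ and $K\ge N$. Under Assumptions~\ref{as:pos} and~\ref{as:sub}, the model \eqref{eq:model} is \emph{$(\alpha,K)$-observable} if $\|B_f\|,\|D_f\|,\|J^{-1}\|,\|C\|\le K$ and
\begin{equation}\label{eq:holder}
\|a-a'\|\le K\,\|y_a-y_{a'}\|_\infty^{\alpha}\qquad\text{for all }a,a'\in[0,1]^m .
\end{equation}
\end{defn}

Suppose that the measurements carry noise of size at most $\eps$. Then \eqref{eq:holder} places every contamination that is consistent with the data within $K(2\eps)^\alpha$ of the true one. Conversely, an estimator with error at most $K\eps^\alpha$ at every noise level $\eps$ forces \eqref{eq:holder}. Since $\|a-a'\|\le K$ always holds, $(\alpha,K)$-observability implies $(\alpha',K)$-observability for $\alpha'<\alpha$.

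We consider the following questions, with $K$ polynomial in the size of the network.
\begin{enumerate}[label=(\roman*)]
\item\label{q1} How many sensors and groups does $(\alpha,K)$-observability require?
\item\label{q2} For a given infrastructure, is there a population layer that attains these numbers?
\item\label{q3} What is the best exponent available from a single sensor?
\end{enumerate}

\section{Necessary Conditions for Stable Observability}\label{sec:lower}

Our first main result allows any directed topology, any measurement matrix and an unlimited observation time.

\begin{thm}\label{thm:lower}
Let Assumptions~\ref{as:pos} and~\ref{as:sub} hold, and suppose that \eqref{eq:model} is $(\alpha,K)$-observable. Put $d=\lfloor1/\alpha\rfloor$ and $\gamma=\alpha(d+1)-1\in(0,1]$. Then, for an absolute constant $c>0$,
\begin{equation}\label{eq:lower}
qN\ \ge\ \frac{c\,\gamma}{d^{3}\ln^2K}\;m^{1+2^{1-d}}
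\qquad\text{and}\qquad
n\ \ge\ \frac{c\,m}{d\ln^2K}.
\end{equation}
\end{thm}
\textit{Proof:} See Appendix.~$\square$

Theorem~\ref{thm:lower} answers Question~\ref{q1} in Section~\ref{sec:problems}. The reason for the exponent is as follows. A positive system with $N$ states has only $O(N/Q)$ modes that oscillate more than $Q$ times before they decay. The terms of order $d$ in the dynamics create sums of $d$ such modes, and the proof counts how many of these sums a sensor can tell apart.

The two requirements of \cite[Proposition~6]{pare} thus have different status. Having about as many groups as compartments is necessary for every fixed $\alpha$. When $N=O(m)$, having about as many sensors as compartments is necessary for $\alpha>1/2$. We show next that it is not necessary for $\alpha\le1/2$.

\section{Attaining the Bounds}\label{sec:upper}

\subsection{The trade-off}

\begin{thm}\label{thm:upper}
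Consider any infrastructure as in Assumption~\ref{as:pos} with $m\ge2$, with $A$ Hurwitz, and with $\|A_w\|,\|D_w\|,\|A^{-1}\|\le K_0$, where $K_0\ge1$. Let $d\ge1$ and $q\in[m]$ be integers. Then there are a population layer and a matrix $C\in\{0,\pm1\}^{q\times n}$ such that Assumptions~\ref{as:pos} and~\ref{as:sub} hold, $B_f$ is irreducible,
\begin{equation}\label{eq:size}
N\le4\cdot6^d\,m\,\big\lceil m^{2^{1-d}}/q\big\rceil,
\end{equation}
and \eqref{eq:model} is $(1/d,(NK_0)^c)$-observable, where $c$ is an absolute constant. The same holds with $2q$ sensors, each of which reads the sickness level of a single group.
\end{thm}
\textit{Proof:} The network is described in Section~\ref{sec:design} and analyzed in the Appendix.~$\square$

Theorem~\ref{thm:upper} answers Question~\ref{q2}. In the following corollaries we fix a sequence of infrastructures as in Theorem~\ref{thm:upper}, with $m\to\infty$ and $K_0$ polynomial in $m$. We take $K=m^b$ for a sufficiently large constant $b$, and we optimize over population layers and measurement matrices.

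\begin{cor}\label{cor:stair}
Fix $\alpha\in(0,1]$ and let $d=\lfloor1/\alpha\rfloor$. For large $m$, the least number $q^*$ of sensors in an $(\alpha,K)$-observable model with $N\le4\cdot6^dm$ satisfies
\[
q^*=\Omega\big(m^{2^{1-d}}/\ln^2m\big)\qquad\text{and}\qquad q^*\le\big\lceil m^{2^{1-d}}\big\rceil .
\]
\end{cor}
\textit{Proof:} The lower bound is \eqref{eq:lower}. For the upper bound, take $q=\lceil m^{2^{1-d}}\rceil$ in Theorem~\ref{thm:upper} and use $\alpha\le1/d$.~$\square$

The exponent of $m$ is therefore a staircase function of $\alpha$. It equals $1$ on $(1/2,1]$, $1/2$ on $(1/3,1/2]$, $1/4$ on $(1/4,1/3]$, and so on. The next result answers Question~\ref{q3}.

\begin{cor}\label{cor:one}
Let $\alpha^*$ be the supremum of the exponents $\alpha$ of $(\alpha,K)$-observable models with $q=1$ and $N\le m\ln^3m$. Then $\alpha^*=(1+o(1))/\log_2\log_2m$.
\end{cor}
\textit{Proof:} For $d=\lceil\log_2\log_2m\rceil+1$ we have $m^{2^{1-d}}\le2$ and $6^d=o(\ln^3m)$. Hence Theorem~\ref{thm:upper} gives $\alpha^*\ge1/d$ for large $m$.

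Conversely, an $(\alpha,K)$-observable model is $(1/d,K)$-observable for $d=\lceil1/\alpha\rceil$. Then \eqref{eq:lower} gives $m^{2^{1-d}}=O(d^4\ln^5m)$. This forces $d\ge\log_2\log_2m-\log_2\log_2\log_2m-O(1)$.~$\square$

\begin{rem}
The H\"older exponent measures the difficulty of faint contamination. The pairs $a,a'$ that prove the sensor bound in \eqref{eq:lower} have polynomially small size. For the networks of Theorem~\ref{thm:upper}, the proof gives an inverse that is Lipschitz away from $a=\0$; see \eqref{eq:lip}.
\end{rem}

\subsection{Design of the population layer}\label{sec:design}

Each compartment is given its own waveform, a product of $d$ sinusoids. Directed rings of groups generate the sinusoids, and the saturation factor $1-x_i$ multiplies them.

\emph{Codes.} Put
\[
\nu_0=\big\lceil m^{2^{1-d}}/q\big\rceil,\qquad \nu_j=\big\lceil m^{2^{-j}}\big\rceil\quad(1\le j<d),\qquad b_0=1,\qquad b_{j+1}=3b_j\nu_j .
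\]
A \emph{code} is a vector $(\omega_0,\dots,\omega_{d-1})$ with $\omega_j\in\{b_j,2b_j,\dots,\nu_jb_j\}$. There are $\nu_0\cdots\nu_{d-1}\ge m/q$ codes. Split the compartments as evenly as possible into $q$ districts, and give distinct codes to the compartments within each district. If compartment $k$ has code $(\omega_j)$, its waveform is
\[
\psi_k(\tau)=\prod_{j=0}^{d-1}\sin(\omega_j\tau).
\]

\emph{Rings.} A ring of frequency $\omega$ has $\ell=8\omega$ groups, indexed modulo $\ell$. Group $i$ is infected by group $i+1$ at rate $\beta=\omega/\sin(2\pi/\ell)$, and heals at rate $1+\beta\cos(2\pi/\ell)$. It is exposed to each \emph{source} compartment of the ring at the positive rate
\[
2\omega+\re\big((\omega+\ii)e^{2\pi\ii i/\ell}\big).
\]
Each compartment is the only source of one private ring, whose frequency is the entry $\omega_0$ of its code. For each $1\le j<d$ and each possible value of $\omega_j$ there is one shared ring of that frequency, which has all compartments as sources. The code of a compartment thus selects $d$ rings.

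\emph{Mixers.} For each compartment $k$ and each $\sigma\in\{\pm1\}^d$ there is a group $(k,\sigma)$ with healing rate $h=N^{18}$. It is infected, at rate $h$, by one group from each of the $d$ rings of $k$. In ring $j$ this is group $0$ if $\sigma_j=1$, and group $\ell/2$ if $\sigma_j=-1$. The sign of the mixer is $\prod_j\sigma_j$.

\emph{Sensors.} Sensor $g$ reports the signed sum of the sickness levels of the mixers in district $g$. For the variant with single-group sensors, each district gets two further groups, called collectors, and these are measured instead. Each collector heals at rate $1$, and is infected at rate $1$ by the mixers of one sign in its district.

\emph{Time scale.} Finally, all healing and contact rates above are multiplied by $1/\eta$, where $\eta=(NK_0)^{-c_0}$ for a large absolute constant $c_0$. The exposure rates are left unchanged, and $C_w=\1\1^\top$.

\section{An Example}\label{sec:ex}

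Let $m=16$, $d=3$ and $q=2$. Then $(\nu_0,\nu_1,\nu_2)=(1,4,2)$ and $(b_0,b_1,b_2)=(1,3,36)$. The private rings have frequency $1$, and the shared rings have frequencies $3,6,9,12$ and $36,72$. Label the eight compartments of a district by $(u,v)\in[4]\times[2]$. In the time $\tau=t/\eta$, the leading term of the measurement of that district is
\[
48\,\eta^3\,(\1^\top a)^2e^{-3\tau}\sum_{u,v}a_{uv}\sin(\tau)\sin(3u\tau)\sin(36v\tau);
\]
see \eqref{eq:out}. The eight waveforms are orthogonal on $[0,2\pi]$. Sixteen correlations therefore estimate $(\1^\top a)^2a$, and hence $a$. The terms of first and second order in $a$ cancel exactly. The linearized model has zero output, and all of the information is carried by the nonlinearity.

\section{Conclusion}\label{sec:concl}

For subcritical SIWS models with an initially healthy population, we have determined, up to logarithmic factors, the least number of sensors that permits recovery of the contamination with a given H\"older exponent and polynomial constants. The necessary conditions hold for every such network. The matching construction works for every stable, polynomially conditioned infrastructure.

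The construction designs the population layer, and its polynomial constants are large. It shows that the general bound cannot be improved beyond logarithmic factors, but not that a given population attains it. Finding the number of sensors for a prescribed contact network remains open. So does the case of a healthy population with reproduction number at least one, where the expansion used here does not apply on an unbounded time interval.

\begin{thebibliography}{99}
\bibitem{tien} J. H. Tien and D. J. D. Earn, ``Multiple transmission pathways and disease dynamics in a waterborne pathogen model,'' \emph{Bull. Math. Biol.}, vol.~72, 2010.
\bibitem{liu} J. Liu, P. E. Par\'e, E. Du, and Z. Sun, ``A networked SIS disease dynamics model with a waterborne pathogen,'' in \emph{Proc. Amer. Control Conf.}, 2019.
\bibitem{pare} P. E. Par\'e, A. Janson, S. Gracy, J. Liu, H. Sandberg, and K. H. Johansson, ``Multi-layer SIS model with an infrastructure network,'' arXiv:2109.09493, 2021.
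\bibitem{hk} R. Hermann and A. J. Krener, ``Nonlinear controllability and observability,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.
\bibitem{ert} M. C. Eisenberg, S. L. Robertson, and J. H. Tien, ``Identifiability and estimation of multiple transmission pathways in cholera and waterborne disease,'' \emph{J. Theor. Biol.}, vol.~324, 2013.
\bibitem{gemert} J. J. H. van Gemert \emph{et al.}, ``Sensor placement for real-life water distribution networks, ensuring observability under uncertainties,'' arXiv:2611.12414, 2026.
\bibitem{aeyels} D. Aeyels, ``Generic observability of differentiable systems,'' \emph{SIAM J. Control Optim.}, vol.~19, 1981.
\bibitem{pzb} F. Pasqualetti, S. Zampieri, and F. Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, 2014.
\bibitem{olshevsky} A. Olshevsky, ``Eigenvalue clustering, control energy, and logarithmic capacity,'' \emph{Syst. Control Lett.}, vol.~96, 2016.
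\bibitem{bof} N. Bof, G. Baggio, and S. Zampieri, ``On the role of network centrality in the controllability of complex networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~4, 2017.
\bibitem{bt} B. Beckermann and A. Townsend, ``On the singular values of matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~38, 2017.
\bibitem{survey} L. Ballotta \emph{et al.}, ``Sparsity in control problems: Recent trends and open challenges,'' arXiv:2610.09787, 2026.
\bibitem{dd} N. Dmitriev and E. Dynkin, ``On characteristic roots of stochastic matrices,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~10, 1946.
\bibitem{koi} A. Kolchinsky, N. Ohga, and S. Ito, ``Cycle affinity and winding localize eigenvalues of Markov generators,'' arXiv:2605.15884, 2026.
\bibitem{obr} N. Obrechkoff, ``Sur un probl\`eme de Laguerre,'' \emph{C. R. Acad. Sci. Paris}, vol.~177, 1923.
\bibitem{ef} A. Eremenko and A. Fryntov, ``Remarks on the Obrechkoff inequality,'' \emph{Proc. Amer. Math. Soc.}, vol.~144, 2016.
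\bibitem{phases} D. Wang, W. Chen, S. Z. Khong, and L. Qiu, ``On the phases of a complex matrix,'' \emph{Linear Algebra Appl.}, vol.~593, 2020.
\bibitem{bkms} J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava, ``Gaussian regularization of the pseudospectrum and Davies' conjecture,'' \emph{Comm. Pure Appl. Math.}, vol.~74, 2021.
\bibitem{bcd} S. Boyd, L. O. Chua, and C. A. Desoer, ``Analytical foundations of Volterra series,'' \emph{IMA J. Math. Control Inform.}, vol.~1, 1984.
\bibitem{mandache} N. Mandache, ``Exponential instability in an inverse problem for the Schr\"odinger equation,'' \emph{Inverse Problems}, vol.~17, 2001.
\bibitem{dhm} R. A. DeVore, R. Howard, and C. Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol.~63, 1989.
\bibitem{bp} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{chaiken} S. Chaiken, ``A combinatorial proof of the all minors matrix tree theorem,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~3, 1982.
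\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:lower}}

The proof rests on five lemmas. The first is a standard estimate for Volterra series, which is also used for Theorem~\ref{thm:upper}.

\begin{lem}\label{lem:volt}
Let $T\in(0,\infty]$ and $P\ge1$. Let $M$ be a complex matrix with $\|e^{tM}\|\le P$ on $[0,T)$ and $\int_0^T\|e^{tM}\|dt\le P^2$. Let $F$ be bilinear with norm at most $P$. Define
\begin{equation}\label{eq:volt}
z_1(t)=e^{tM}\zeta,\qquad z_j(t)=\int_0^te^{(t-s)M}\sum_{i=1}^{j-1}F\big(z_i(s),z_{j-i}(s)\big)\,ds\quad(j\ge2).
\end{equation}
If $\|E\|\le1/(4P^2)$ and $\|\zeta\|<1/(16P^4)$, then the solution of $\dot z=(M+E)z+F(z,z)$, $z(0)=\zeta$, exists on $[0,T)$ and is holomorphic in $\zeta$. For every $d\ge1$,
\[
\|z-(z_1+\dots+z_d)\|_\infty\le4P^3\|E\|\|\zeta\|+(4P^4\|\zeta\|)^{d+1}.
\]
\end{lem}
\textit{Proof:} Convolution with $e^{tM}$ is an operator $\mathcal G$ of norm at most $P^2$ on bounded continuous functions. The map $z\mapsto z_1+\mathcal G(Ez+F(z,z))$ sends the ball of radius $2P\|\zeta\|$ to itself, with Lipschitz constant at most $1/2$. Its fixed point is a uniform limit of polynomials in $\zeta$. Replacing $E$ by $0$ moves the fixed point by at most $4P^3\|E\|\|\zeta\|$.

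The Catalan recursion gives $\|z_j\|_\infty\le P\|\zeta\|(4P^4\|\zeta\|)^{j-1}$. Hence $\sum_jz_j$ converges to the fixed point for $E=0$, and summing its tail gives the claim.~$\square$

\begin{lem}[Obrechkoff \cite{obr,ef}]\label{lem:obr}
A polynomial of degree $N$ with nonnegative coefficients has at most $2\theta N/\pi$ nonzero roots in the sector $|\arg s|\le\theta$, for $0<\theta<\pi/2$.
\end{lem}

\begin{lem}[{\cite[Theorem~1.1]{bkms}}]\label{lem:bkms}
For every complex $N\times N$ matrix $M$ and every $\delta\in(0,1)$ there is a matrix $E$ with $\|E\|\le\delta\|M\|$ such that $M+E$ is diagonalized by a matrix of condition number at most $4N^{3/2}(1+1/\delta)$.
\end{lem}

Define the \emph{quality} of a complex number $\lambda$ with $\re\lambda<0$ to be $|\im\lambda|/|\re\lambda|$. Put $\mu=K^{-2}/2$.

\begin{lem}\label{lem:spec}
Let $J$ be any Hurwitz Metzler matrix of order $N\le K$, where $K\ge2$, $\|J\|\le2K$ and $\|J^{-1}\|\le K$. For every $\eps\in(0,1)$ and $d\ge1$ there is a diagonalizable complex matrix $\tilde J=\sum_{k=1}^N\lambda_k\Pi_k$, with rank-one eigenprojections $\Pi_k$, such that:
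\begin{enumerate}[label=(\alph*)]
\item $\|\tilde J-J\|\le\eps$, $\|e^{t\tilde J}\|\le K^4e^{-\mu t}$ and $\sum_k\|\Pi_k\|\le K^c/\eps$;
\item every sum of between $2$ and $d$ eigenvalues, with repetition allowed, is at distance at least $\eps K^{-cd}$ from every eigenvalue;
\item for every $Q>0$, at most $6N/Q$ eigenvalues have quality greater than $Q$.
\end{enumerate}
\end{lem}
\textit{Proof:} We begin with the usual diagonal scaling. The vectors $v=-J^{-1}\1$ and $u=-J^{-\top}\1$ are nonnegative, and $J_{ii}v_i\le-1$ and $J_{ii}u_i\le-1$. Their entries therefore lie in $[K^{-2},K^2]$. Put
\[
S=\diag\big(\sqrt{u_i/v_i}\big),\qquad g_i=\sqrt{u_iv_i},\qquad M_0=SJS^{-1}+\mu I .
\]
Then $S$ has condition number at most $K^4$, and $M_0$ is Metzler. Moreover $(M_0g)_i=(\mu-1/v_i)g_i$ and $(M_0^\top g)_i=(\mu-1/u_i)g_i$. Thus
\begin{equation}\label{eq:super}
M_0g\le-\mu g,\qquad M_0^\top g\le-\mu g,
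\end{equation}
and the Perron--Frobenius theorem gives $\He M_0\preccurlyeq-\mu I$.

Let $\eps'=\eps/(2K^4)$. Lemma~\ref{lem:bkms} gives $E$ with $\|E\|\le\eps'$ such that $SJS^{-1}+E$ is diagonalized with condition number at most $K^c/\eps$. For $s\in[0,\eps']$, set $M=SJS^{-1}+E-sI$ and $\tilde J=S^{-1}MS$. There are at most $K^{d+2}$ differences to be controlled in (b). Each is an affine function of $s$ whose slope has modulus at least one. Hence some $s\in[0,\eps']$ makes all of them at least $\eps'/(3K^{d+2})$ in modulus, which proves (b). Since $\|E-sI\|\le\mu/2$,
\begin{equation}\label{eq:herm}
\He(e^{-\ii\varphi}M)\preccurlyeq\He(e^{-\ii\varphi}M_0)\qquad\text{for }|\varphi|\le\pi/3 .
\end{equation}
Taking $\varphi=0$ gives $\|e^{tM}\|\le e^{-\mu t}$, and (a) follows.

For (c) we use matrix phases \cite{phases}. Let $\He Y\prec0$. Diagonalizing the Hermitian and skew-Hermitian parts of $Y$ by one congruence gives
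\[
Y=T^*\diag(\ii e^{\ii\phi_j})\,T,\qquad T\text{ invertible},\quad\phi_j\in(0,\pi).
\]
The phases $\phi_j$ have three properties.
\begin{itemize}
\item For $\varphi\in(0,\pi)$, the matrix $\He(e^{-\ii\varphi}Y)$ has exactly $\#\{j:\phi_j<\varphi\}$ positive eigenvalues, by Sylvester's law of inertia.
\item The roots of $s\mapsto\det(Y+sY^*)$ are the numbers $e^{2\ii\phi_j}$.
\item If the eigenvalues of $Y$ have arguments $\pi/2+\theta_j$ with $\theta_j\in(0,\pi)$, then $\sum\theta_j=\sum\phi_j$. Indeed, determinants give equality modulo $2\pi$, and deforming $T$ to $I$ through invertible complex matrices gives equality.
\end{itemize}

We may assume that $Q>6$. Put $\theta=1/Q$. Suppose that $M$ has $p\ge1$ eigenvalues of quality greater than $Q$ in the upper half-plane. Let $Y$ be the restriction of $M$ to the corresponding invariant subspace, written in an orthonormal basis. Its eigenvalues have $\theta_j<\theta$. By the third property, more than $p/2$ of its phases are below $2\theta$.

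By the first property, $\He(e^{-2\ii\theta}M)$ is then positive definite on a subspace of dimension greater than $p/2$. By \eqref{eq:herm}, so is $\He(e^{-2\ii\theta}M_0)$. Hence $M_0$ has more than $p/2$ phases below $2\theta$. By the second property and conjugate symmetry, the real polynomial $\chi(s)=\det(-M_0-sM_0^\top)$ has more than $p$ roots with $|\arg s|\le4\theta$.

The matrix-tree theorem \cite{chaiken} expresses any determinant as a polynomial with nonnegative coefficients in the row sums and the negated off-diagonal entries. For $-\diag(g)(M_0+sM_0^\top)\diag(g)$, all of these are polynomials in $s$ with nonnegative coefficients, by \eqref{eq:super} and the Metzler property. So $\chi$ has nonnegative coefficients, and Lemma~\ref{lem:obr} gives $p\le8\theta N/\pi\le3N/Q$. The same argument for the complex conjugate of $M$ covers the lower half-plane.~$\square$

We now count the sums of eigenvalues that can be told apart. A \emph{cell} is a disc $\{\lambda:|\lambda-\lambda_*|\le|\re\lambda_*|/2\}$ with $\re\lambda_*<0$. Expand $e^{\lambda t}$ about $\lambda_*$ and use $e^{-s}s^p/p!\le1$ for $s\ge0$. For every $\lambda$ in the cell, this gives
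\begin{equation}\label{eq:taylor}
\sup_{t\ge0}\Big|e^{\lambda t}-\sum_{p<p_0}\frac{(\lambda-\lambda_*)^p}{p!}\,t^pe^{\lambda_*t}\Big|\le2^{1-p_0}.
\end{equation}
Put $Q_j=24Nm^{-2^{-j}}$, so that
\[
Q_0=24N/m,\qquad Q_{j-1}\le Q_j,\qquad Q_j^2=24NQ_{j-1}.
\]
Call an eigenvalue of $\tilde J$ \emph{damped} if its quality is at most $Q_0$. Let $\mathcal E_j$ consist of the nonempty sums of at most $j$ eigenvalues, together with the sums of $j+1$ eigenvalues of which at least one is damped.

\begin{lem}\label{lem:cover}
The set $\mathcal E_{d-1}$ can be covered by at most $c\,d\,Nm^{-2^{1-d}}\ln K$ cells.
\end{lem}
\textit{Proof:} By Lemma~\ref{lem:spec}(a), every nonempty sum of at most $d$ eigenvalues has $\mu\le-\re\lambda\le dK^3$. Split this range of real parts into dyadic intervals. For $Q\ge1$, the points of quality at most $Q$ over one interval are covered by $cQ$ cells. Hence all such points in the range are covered by $\Lambda Q$ cells, where $\Lambda=c\,d\ln K$.

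We show by induction that $2\Lambda Q_j$ cells cover $\mathcal E_j$ for $j<d$. This is clear for $j=0$. Let $j\ge1$ and take an element of $\mathcal E_j$. If all of its summands have quality at most $Q_j$, then so does the sum. Otherwise it lies in $\lambda+(\mathcal E_{j-1}\cup\{0\})$, where $\lambda$ is one of the at most $6N/Q_j$ eigenvalues of quality greater than $Q_j$. Here we use that such a $\lambda$ is not damped. Since $\re\lambda<0$, translation by $\lambda$ maps a cell into a cell. The number of cells needed is therefore at most
\[
\Lambda Q_j+\frac{6N}{Q_j}\,(2\Lambda Q_{j-1}+1)\le\Lambda Q_j+\frac{24N\Lambda Q_{j-1}}{Q_j}=2\Lambda Q_j.\qquad\square
\]

{\em Proof of Theorem~\ref{thm:lower}:} Put $r=K^{-c_1/\gamma}$ and $\eps=r^{d+1}$, where $c_1$ is a large absolute constant. The exponents $c$ in the estimates of Parts~1 and~2 do not depend on $c_1$. Let $\tilde J$ be given by Lemma~\ref{lem:spec}.

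\medskip\noindent\textit{Part 1 -- Output differences lie near a space of small dimension.}
Let $\mathcal U$ be the space of $\xi\in\R^m$ such that $\Pi_k(\0,\xi)=\0$ whenever $\lambda_k$ is not damped. There are at most $6N/Q_0=m/4$ such indices, and each imposes at most two real conditions. Hence $\dim\mathcal U\ge m/2$. For a unit vector $\xi\in\mathcal U$, set
\[
a^\pm=r(\1\pm\xi)\in[0,1]^m,\qquad\Delta_\xi=y_{a^+}-y_{a^-}.
\]
Apply Lemma~\ref{lem:volt} with $M=\tilde J$, $E=J-\tilde J$, $T=\infty$, $P=K^c$ and $\zeta=(\0,a^\pm)$. Call the resulting terms $z_j^\pm$, and put $f=[\,C\ \ 0\,]\sum_{j\le d}(z_j^+-z_j^-)$. Then
\begin{equation}\label{eq:trunc}
\|\Delta_\xi-f\|_\infty\le(K^cr)^{d+1}.
\end{equation}

The recursion \eqref{eq:volt} can be evaluated by means of
\[
\int_0^te^{(t-s)\tilde J}e^{\lambda s}v\,ds=\sum_k\frac{e^{\lambda t}-e^{\lambda_kt}}{\lambda-\lambda_k}\,\Pi_kv .
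\]
In each use of this identity, $\lambda$ is a sum of between $2$ and $d$ eigenvalues, so Lemma~\ref{lem:spec}(b) applies. By induction, $f$ is a finite sum of exponentials. The norms of its coefficients add up to at most $(K^d/\eps)^{cd}\le\eps^{-cd}$, where we use $\eps\le K^{-d}$.

We claim that all exponents of $f$ lie in $\mathcal E_{d-1}$. By \eqref{eq:volt}, $z_j$ is a $j$-linear map evaluated at $(\zeta,\dots,\zeta)$. Evaluate this map on $j$ eigenvectors. By induction, each exponent in the result is either the sum of their $j$ eigenvalues or a nonempty sum of fewer than $j$ eigenvalues. This settles the terms with $j<d$. In the multilinear expansion of $z_d^+-z_d^-$, every surviving term has $(\0,\xi)$ as one of its arguments. That vector is a combination of eigenvectors with damped eigenvalues, which proves the claim.

Take the cells of Lemma~\ref{lem:cover}, and let $p_0=\lceil c\,d\ln(1/\eps)\rceil$ with $c$ large. Consider the real and imaginary parts of the functions $t^pe^{\lambda_*t}$, where $p<p_0$ and $\lambda_*$ is the center of one of these cells. Let $\mathcal V$ be the space of $\R^q$-valued functions whose entries lie in their span. By \eqref{eq:taylor}, $\re f$ is within $\eps$ of $\mathcal V$. Since $\Delta_\xi$ is real, \eqref{eq:trunc} gives
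\begin{equation}\label{eq:dist}
\inf_{v\in\mathcal V}\|\Delta_\xi-v\|_\infty\le(K^cr)^{d+1}.
\end{equation}
The space $\mathcal V$ does not depend on $\xi$, and
\begin{equation}\label{eq:dim}
\dim\mathcal V\le c\,c_1\gamma^{-1}d^3\,qNm^{-2^{1-d}}\ln^2K .
\end{equation}

\medskip\noindent\textit{Part 2 -- The number of sensors.}
Suppose that $\dim\mathcal V<\dim\mathcal U$. By Auerbach's lemma and the Hahn--Banach theorem, there is a linear projection $\mathcal P$ from the bounded continuous functions onto $\mathcal V$ with norm at most $\dim\mathcal V\le K$. The map $\xi\mapsto\mathcal P\Delta_\xi$ is continuous and odd on the unit sphere of $\mathcal U$. By the Borsuk--Ulam theorem, it vanishes at some $\xi$.

For this $\xi$ we have $\Delta_\xi=(I-\mathcal P)(\Delta_\xi-v)$ for every $v\in\mathcal V$. Hence \eqref{eq:dist} gives $\|\Delta_\xi\|_\infty\le(K^cr)^{d+1}$. Since $\alpha(d+1)=1+\gamma\le2$, inequality \eqref{eq:holder} now yields
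\[
2r=\|a^+-a^-\|\le K(K^cr)^{1+\gamma}\le K^{1+2c-c_1}\,r .
\]
This is false when $c_1$ is large. Therefore $\dim\mathcal V\ge m/2$, and \eqref{eq:dim} gives the first inequality in \eqref{eq:lower}.

\medskip\noindent\textit{Part 3 -- The number of groups.}
The nonnegative matrix $e^{tA}$ is bounded entrywise by the corresponding block of $e^{tJ}$. So $A$ is Hurwitz and $\|A^{-1}\|\le K$. Apply Lemma~\ref{lem:spec} to $A$, now with $\eps=K^{-c_2d}$ for a large constant $c_2$, and call the result $\tilde A$. By variation of constants, $\|e^{tA}-e^{t\tilde A}\|\le K^c\eps$ for all $t$.

As in Part~1, there is a subspace of $\R^m$ of dimension at least $m/2$ on which $e^{t\tilde A}\xi$ involves only eigenvalues of quality at most $24$. These eigenvalues are covered by $c\ln K$ cells. By \eqref{eq:taylor}, for every unit vector $\xi$ in the subspace, $B_we^{tA}\xi$ is within $K^c\eps$ of a fixed function space of dimension at most $c\,c_2\,nd\ln^2K$. Suppose that this dimension is below $m/2$. Then the projection argument of Part~2 gives a unit vector $\xi$ with $\|B_we^{tA}\xi\|_\infty\le K^c\eps$.

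Let $(x,w)$ and $(x',w')$ be the solutions with initial contaminations $(\1+\xi)/2$ and $(\1-\xi)/2$. Put $e_x=x-x'$ and $e_w=w-w'-e^{tA}\xi$. Both vanish at $t=0$, and
\[
\dot e_x=-\big(D+\diag(Bx'+B_ww')\big)e_x+(I-X)\big(Be_x+B_we_w+B_we^{tA}\xi\big),\qquad\dot e_w=Ae_w+C_we_x .
\]
So the vector $e$ of absolute values of the entries of $(e_x,e_w)$ satisfies $\dot e\le Je+K^c\eps\1$ almost everywhere. Since $J$ is Metzler and Hurwitz, $e\le-K^c\eps J^{-1}\1$. Now \eqref{eq:holder} gives $1\le K(K^c\eps)^\alpha$. This is false for large $c_2$, because $\alpha d>1/2$. The second inequality in \eqref{eq:lower} follows.~$\square$

\subsection*{Proof of Theorem~\ref{thm:upper}}

We analyze the network of Section~\ref{sec:design}. Put $L=NK_0$, so that $\eta=L^{-c_0}$. The exponents $c$ in the estimates below do not depend on $c_0$, which is fixed in Part~4.

\medskip\noindent\textit{Part 1 -- Size and stability.}
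The private rings contain at most $8\nu_0m$ groups. Since $\nu_i\le2m^{2^{-i}}$ for $i\ge1$, the shared rings of level $j$ contain at most
\[
8b_j\nu_j^2=8\cdot3^j\nu_0\,\nu_1\cdots\nu_{j-1}\nu_j^2\le16\cdot6^j\nu_0m
\]
groups. Adding $2^dm$ mixers, at most $2m$ collectors and $m$ compartments gives \eqref{eq:size}. Note that $N\ge2^d$, that $N\ge16$, and that every frequency is at most $N/8$. Every group can be reached from a compartment and sheds into all compartments, and every compartment feeds a ring. So $B_f$ is irreducible.

Write $B-D=J_x/\eta$. The matrix $J_x$ is block triangular, with diagonal blocks for the rings, the mixers and the collectors. Each ring contributes a circulant matrix whose eigenvalues have real part at most
\[
-1+\beta\big(1-\cos(2\pi/\ell)\big)=-1+\omega\tan\frac{\pi}{8\omega}\le-\frac12 .
\]
The other diagonal blocks are $-hI$ and $-I$. Hence $J_x$ is Hurwitz, and $\|J_x^{-1}\|$ and $\sup_{\tau\ge0}\|e^{\tau J_x}\|$ are at most $N^c$.

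The Schur complement of $J_x/\eta$ in $J$ is $A-\eta C_wJ_x^{-1}B_w$. It is Metzler and lies within $L^c\eta$ of $A$. For large $c_0$, every matrix on the segment between the two is Metzler and has an inverse of norm at most $2K_0$. The rightmost eigenvalue is real along this segment, so it stays negative. A Metzler matrix is Hurwitz if a diagonal block and its Schur complement are Hurwitz \cite{bp}. Thus Assumption~\ref{as:sub} holds. By block inversion and the choice of rates, all four norms in Definition~\ref{def} are at most $L^c/\eta$.

\medskip\noindent\textit{Part 2 -- The rings.}
From now on we use the time $\tau=t/\eta\in[0,2\pi]$, and take supremum norms over this interval. The state $(x,\eta w)$ obeys an equation of the form in Lemma~\ref{lem:volt}, with
\[
M=\begin{bmatrix}J_x&B_w\\0&0\end{bmatrix},\qquad E=\begin{bmatrix}0&0\\\eta^2C_w&\eta A\end{bmatrix},\qquad\zeta=(\0,\eta a),\qquad P=N^c .
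\]
We allow complex $a$ with $\|a\|_1<3m$. By that lemma, the state is holomorphic in $a$, is bounded by $L^c\eta$, and lies within $L^c\eta^2\|a\|_1$ of $e^{\tau M}\zeta$.

In the linear solution $e^{\tau M}\zeta$, each ring is driven by a constant $\eta\kappa$. Here $\kappa=a_k$ for the private ring of compartment $k$, and $\kappa=\1^\top a$ for a shared ring. For real $\kappa$, the state of group $i$ is a term independent of $i$ plus $\re(Ze^{2\pi\ii i/\ell})$, where
\[
\frac{dZ}{d\tau}=(-1+\ii\omega)Z+\eta\kappa(\omega+\ii),\qquad\text{so that}\qquad Z=-\ii\eta\kappa\big(e^{(-1+\ii\omega)\tau}-1\big).
\]
Half the difference between groups $0$ and $\ell/2$ is therefore $\re Z=\eta\kappa e^{-\tau}\sin(\omega\tau)$. By linearity, the last expression is also valid for complex $\kappa$.

Fix a compartment $k$. Let $s_j$ be this half-difference for its $j$th ring in the nonlinear model. Then
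\begin{equation}\label{eq:ring}
s_j=\eta(\kappa_jf_j+e_j),\qquad f_j(\tau)=e^{-\tau}\sin(\omega_j\tau),\qquad\|e_j\|_\infty\le L^c\eta\|a\|_1,
\end{equation}
where $\kappa_0=a_k$ and $\kappa_j=\1^\top a$ for $j\ge1$.

\medskip\noindent\textit{Part 3 -- The mixers.}
Mixer $(k,\sigma)$ satisfies $dx/d\tau=-hx+h(1-x)u$, with $u=p+\sum_j\sigma_js_j$. Here $p$ is the sum, over the $d$ rings, of the averages of groups $0$ and $\ell/2$, and it does not depend on $\sigma$. Put $U=\|p\|_\infty+\sum_j\|s_j\|_\infty\le L^c\eta$. Let $G$ denote convolution with $he^{-h\tau}$, so that $\|G\|\le1$. Then $x=G(u-ux)$, which gives the convergent series
\[
x_{k,\sigma}=Gu-G(u\,Gu)+G(u\,G(u\,Gu))-\cdots .
\]
Expand the $l$th term into words of length $l$ in the letters $p,s_0,\dots,s_{d-1}$. The signed average $2^{-d}\sum_\sigma(\prod_j\sigma_j)x_{k,\sigma}$ keeps exactly those words in which every $s_j$ occurs an odd number of times. No word with $l<d$ survives. For $l=d$, the survivors are the $d!$ orderings of $s_0,\dots,s_{d-1}$. By marking one occurrence of each $s_j$, we see that the longer words contribute at most
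\begin{equation}\label{eq:long}
\sum_{l>d}\frac{l!}{(l-d)!}\,U^{l-d}\prod_j\|s_j\|_\infty=d!\,\big((1-U)^{-d-1}-1\big)\prod_j\|s_j\|_\infty .
\end{equation}

If $f(0)=0$, then $\|Gf-f\|_\infty\le\|f'\|_\infty/h$. Each $f_j$ vanishes at $0$ and satisfies $|f_j|\le1$ and $|f_j'|\le N$. We may thus remove the operators $G$ one at a time, starting with the innermost. This shows that $G(f_0\,G(f_1\cdots Gf_{d-1}))$, in any ordering of the factors, is within $d^2N/h$ of $\prod_jf_j=e^{-d\tau}\psi_k$.

Combine this with \eqref{eq:ring} and \eqref{eq:long}, and sum over the compartments of district $g$. Since $|\kappa_j|\le\|a\|_1$ and $d\le N$, we obtain, for large $c_0$,
\begin{equation}\label{eq:out}
\Big\|\frac{(-1)^{d-1}}{d!\,(2\eta)^d}\,(y_a)_g-(\1^\top a)^{d-1}e^{-d\tau}\sum_{k\in g}a_k\psi_k\Big\|_\infty\le m\Big(\frac{d^2N}{h}+L^c\eta\Big)\|a\|_1^d .
\end{equation}

\medskip\noindent\textit{Part 4 -- Decoding.}
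We have $2\sum_{i<j}b_i\nu_i=\frac23\sum_{i=1}^jb_i<b_j$. Hence a signed sum $\pm\omega_0\pm\dots\pm\omega_{d-1}$ determines both the code and the signs. Expanding the sines into exponentials shows that the waveforms of one district are orthogonal on $[0,2\pi]$, each with mean square $2^{-d}$. For compartment $k$ in district $g$, define
\begin{equation}\label{eq:phi}
\Phi_k(a)=\frac{(-1)^{d-1}}{2\pi\,d!\,\eta^d}\int_0^{2\pi}e^{d\tau}\psi_k\,(y_a)_g\,d\tau .
\end{equation}
By \eqref{eq:out}, $\Phi(a)=H(a)+R(a)$, where $H(a)=(\1^\top a)^{d-1}a$ and $R$ is holomorphic, with
\[
\|R(a)\|_1\le m^2(2e^{2\pi})^d\Big(\frac{d^2N}{h}+L^c\eta\Big)\|a\|_1^d\le2^{-d-2}\|a\|_1^d .
\]
The last inequality holds for large $c_0$, because $(4e^{2\pi})^d\le N^{12}$ and $h=N^{18}$. We now fix $c_0$.

Let $a\ne a'$ lie in $[0,1]^m$, labeled so that $r=\1^\top a\ge r'=\1^\top a'$. Cauchy's estimate on the complex $\ell^1$ ball of radius $2r$ gives
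\[
\|R(a)-R(a')\|_1\le\tfrac14r^{d-1}\|a-a'\|_1 .
\]
Moreover, $(r^{d-1}-r'^{\,d-1})r'\le r^d-r'^{\,d}=\1^\top(H(a)-H(a'))$. Hence
\[
r^{d-1}\|a-a'\|_1\le\|H(a)-H(a')\|_1+(r^{d-1}-r'^{\,d-1})r'\le2\|H(a)-H(a')\|_1 .
\]
These two bounds and \eqref{eq:phi} yield
\begin{equation}\label{eq:lip}
\tfrac14r^{d-1}\|a-a'\|_1\le\|\Phi(a)-\Phi(a')\|_1\le m\,e^{2\pi d}\eta^{-d}\|y_a-y_{a'}\|_\infty .
\end{equation}
Finally, $\|a-a'\|_1\le2r$. Taking $d$th roots gives
\[
\|a-a'\|\le4me^{2\pi}\eta^{-1}\|y_a-y_{a'}\|_\infty^{1/d}.
\]
Together with Part~1, this proves $(1/d,K)$-observability, with $K$ a fixed power of $L$.

\medskip\noindent\textit{Part 5 -- Single-group sensors.}
A collector with input $v$ satisfies $dx/d\tau=-x+(1-x)v$, and $0\le x\le1/2$ by Part~2. The function $\varphi=e^{d\tau}\psi_k$ vanishes at $0$ and at $2\pi$. Integration by parts gives
\[
\int_0^{2\pi}\varphi v\,d\tau=\int_0^{2\pi}\Big(\frac{\varphi x}{1-x}+\varphi'\ln(1-x)\Big)d\tau .
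\]
The right side is Lipschitz in $x$ in the supremum norm, with constant at most $N^c$. The signed sum $(y_a)_g$ is the difference of the inputs of the two collectors of district $g$. So \eqref{eq:lip} holds with the $2q$ collector curves in place of $y$, at the cost of a further factor $N^c$.~$\square$

\end{document}
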